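# How Much Does a Cascade Lose by Using Off-the-Shelf Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade saves inference cost by trying small models before large ones. The simplest version takes separately trained models and defers whenever confidence is low. It often rivals systems that are trained end to end for adaptive inference. We determine how large the gap between the two can be.

Suppose that some adaptive network has error $E$ at average cost $T$. For every data distribution and fixed $\delta>0$, we show that a confidence-based cascade of $K$ compute-optimal cross-entropy models has error at most $(1+\delta)E$ at cost $\tilde O\big(T\,E^{-1/(2-2^{1-K})}\big)$. The overhead thus falls from $1/E$ for one model to $1/\sqrt E$ for about $\log\log(1/E)$ models. No calibration or noise condition is assumed, and no post-hoc deferral rule improves any of these exponents. We also find the sharp exponents under a scaling law. When the difficulty of inputs has a power-law tail with exponent $\alpha$, confidence matches the optimal rate of joint training for $\alpha<(\sqrt5-1)/2$, and falls polynomially short above this value. Finally, no shared training loss removes the gap: the best possible overhead is $\Theta(E^{-1/3})$.

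## 1 Introduction

Many inputs can be classified with far less computation than the hardest ones require. Cascades exploit this by running models in order of cost, and stopping once an answer looks reliable [14]. They are built in two ways. One may train the stages and the stopping rule for the purpose, as in early-exit networks and cascade-aware training [7, 10, 15]. Or one may take *off-the-shelf* models, each trained alone with cross-entropy, and threshold their confidence [16].

The second approach is much simpler, and is often competitive with the first. Jitkrittum et al. [8] pointed out that this success lacked an explanation. They derived the Bayes-optimal deferral rule for fixed models, and identified settings in which learned *post-hoc* rules beat confidence. An analysis of fixed models cannot settle the comparison with joint training, however, because joint training changes the models. An off-the-shelf model spends capacity on inputs that it will end up deferring, and no deferral rule can recover that capacity.

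This paper compares confidence-based cascades with *all* adaptive networks that stop early, whatever their stages and deferral rules. Our contributions are:

1. We prove that off-the-shelf models with confidence thresholds can simulate any such network stage by stage (Theorem 3.1). This gives a distribution-free square-root law for the overhead (Theorem 3.2), and sharper bounds under a scaling law (Theorem 3.3).
2. We prove matching lower bounds for every number of models (Theorem 4.1). They cover post-hoc rules that reorder the models, ensemble them and inspect their activations. Confidence is therefore minimax optimal among these rules, up to logarithmic factors.
3. We show that for power-law difficulty, the reciprocal of the golden ratio separates the problems where confidence matches joint training from those where it does not (Theorem 4.2).
4. We show that the best shared training loss has overhead $\Theta(E^{-1/3})$ (Theorem 4.3).

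| Models | Worst-case overhead, for confidence and for the best post-hoc rule |
|---|---|
| One cross-entropy model | $\tilde\Theta(E^{-1})$ |
| Two cross-entropy models | $\tilde\Theta(E^{-2/3})$ |
| $K$ cross-entropy models | $\tilde\Theta(E^{-1/(2-2^{1-K})})$ |
| Any number of cross-entropy models | $\tilde\Theta(E^{-1/2})$ |
| Any number of models, best shared loss | $\Theta(E^{-1/3})$ |

*Table 1: Cost of reaching error $O(E)$, relative to an adaptive network with error $E$. Tildes hide logarithmic factors.*

## 2 Background and Related Work

Let $\mathbb P$ be a distribution on $\mathcal X\times[L]$, where $\mathcal X\subseteq\mathbb R^d$ and $L\ge2$. The *error* of a predictor is its misclassification probability. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide absolute constants.

### 2.1 Models and Adaptive Networks

We measure cost by counting operations. A *network* is a finite sequence of gates. Each gate either loads an input coordinate, or applies an operation to at most two real constants or earlier gates. The set of operations is fixed. It contains the four arithmetic operations (division by zero returns zero) and comparison. It may contain any other measurable maps, such as ReLU and $\exp$. The *size* $|p|$ of a network $p$ is its number of gates.

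A *model* is a network in which $L$ distinct gates hold a probability vector $p(x)$ for every $x\in\mathcal X$. Its prediction is $h(x)=\arg\max_j p_j(x)$, with ties going to the smallest index. Its *uncertainty* is $u(x)=1-\max_jp_j(x)$.

An *adaptive network* $a$ has designated exit gates with values in $\{0\}\cup[L]$. Its last gate is an exit that is never zero. The gates run in order until an exit is nonzero, and that value is the prediction $a(x)$. We write $\tau(x)$ for the number of gates run, and call $\mathbb E\tau$ the *cost*. This includes early-exit architectures and jointly trained cascades with arbitrary learned deferral rules.

### 2.2 Off-the-Shelf Models

Let $\mathcal L(p)=\mathbb E[-\log p_y(x)]$. For a *price* $\lambda>0$ and a *tolerance* $\Delta>0$, a model $p$ is **$(\lambda,\Delta)$-optimal** if

$$\mathcal L(p)+\lambda|p|\le\mathcal L(q)+\lambda|q|+\Delta\quad\text{for every model }q.\tag{1}$$

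Such models always exist. They lie near the frontier of loss against size, and lowering the price moves along this frontier towards larger models. Condition (1) makes no reference to a cascade. The frontier is described by the *scaling curve*

$$F(s)=\inf_{|q|\le s}\mathcal L(q)-\inf_q\mathcal L(q).$$

A model is **efficient** if every smaller model has strictly larger loss. Any $(\lambda,\Delta)$-optimal model can be replaced by an efficient one that is still $(\lambda,\Delta)$-optimal: take a smallest model whose loss is no larger. Our upper bounds hold for every choice of optimal models, and our lower bounds hold for every choice of efficient models.

### 2.3 Confidence-Based and Post-Hoc Cascades

A *confidence-based cascade* runs models $p^{(1)},\dots,p^{(K)}$ in order. Model $k<K$ answers if $u^{(k)}(x)\le\theta_k$, and defers otherwise. Model $K$ always answers. The cost is the expected total size of the models that are run.

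We say that **confidence attains** a given error and cost if there are prices, tolerances and thresholds for which *every* choice of the corresponding optimal models meets both bounds. In our results, these numbers depend only on the parameters in the statement.

A *post-hoc cascade* has a finite pool of models and an auxiliary network, the *router*, which it runs free of charge. It then runs models one at a time, paying their sizes. The next model, the decision to stop and the final label may be arbitrary randomised functions of all gate values seen so far. This includes the learned rules of [8], as well as agreement tests, ensembles and probes of hidden layers. The size of the router must be limited, since a large router could solve the problem for free.

## 3 Confidence-Based Deferral versus Adaptive Networks

### 3.1 A Simulation Theorem

Choose checkpoints $t_1,\dots,t_K$ in the computation of an adaptive network. We match each checkpoint with an off-the-shelf model. The cascade inherits the network's accuracy, and its deferral rates are controlled by the network's running time.

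**Theorem 3.1.** *Let $a$ be an adaptive network with error at most $E$. For $k\in[K]$, fix $t_k\ge L$, $\epsilon_k\in(0,E]$ and $g_k\ge E+\mathbb P(\tau>t_k)$. Choose models as follows.*

- *For $k<K$, $p^{(k)}$ is $(\lambda_k,\epsilon_k)$-optimal with $\lambda_k\le\epsilon_k/t_k$, and has threshold $\theta_k=\epsilon_k/(6g_k)$.*
- *$p^{(K)}$ is $(\lambda_K,\Delta)$-optimal, where $\Delta=\epsilon_K^2/E$ and $\lambda_K\le\Delta/\bar t$ for some $\bar t\ge t_K+\sum_{k<K}|p^{(k)}|$.*

*Then the confidence-based cascade has error at most*

$$E+\mathbb P(\tau>t_K)+O(\epsilon_1+\dots+\epsilon_K),$$

*and it runs model $k+1$ with probability $O(g_kE/\epsilon_k)$.*

(Proof in Appendix A.1.) The idea is that $a$ can be used to patch a model. If model $k$ made too many confident mistakes, or deferred too often, then attaching the first $t_k$ gates of $a$ would lower its loss by more than their price. This would contradict (1). The network $a$ appears only in the analysis and never has to be built.

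The theorem allows arbitrary label noise. It also explains why the *specialist* failure of [8] does not arise for these models. If the last model were much worse than $a$ on deferred inputs, it could be patched using $a$ and the earlier models.

### 3.2 The Square-Root Law

It remains to bound the sizes of the models. The existence of a good adaptive network already constrains the scaling curve enough to do so.

**Theorem 3.2.** *Let $\mathbb P$ be any distribution. Suppose that some adaptive network has error at most $E\in(0,1/2]$ and cost at most $T$, where $T\ge L$. For every $K\ge1$ and $\delta\in(0,1]$, confidence with $K$ models attains error $(1+\delta)E$ at cost*

$$O\!\left(K^3\delta^{-4}\log^2(L/E)\right)\cdot T\cdot E^{-1/(2-2^{1-K})}.$$

*In particular, $K=1+\lceil\log_2\log_2(1/E)\rceil$ models give cost $\tilde O(\delta^{-4}\,T/\sqrt E)$.*

(Proof in Appendix A.2.) The overhead comes from training the models separately. With models designed for the cascade, confidence thresholds lose only a constant factor. Indeed, let model $k$ run the first $2^kL$ gates of $a$, put all its mass on the answer if there is one, and be uniform otherwise. This reproduces $a$ at cost $O(T)$.

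### 3.3 Sharper Bounds under a Scaling Law

Measured scaling curves are often power laws with small exponents [9]. For $\alpha\in(0,1]$, put

$$\gamma=\frac1{1+\alpha},\qquad\beta_K=\frac1{1+\gamma+\dots+\gamma^{K-1}}.$$

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that the adaptive network has at most $S$ gates, where $T\le S\le T/E$. Suppose also that, for some $B\ge1$,*

$$F(s)\le BE\,(S/s)^\alpha\quad\text{for all }s\in[T,S].\tag{2}$$

*Then confidence with $K$ models attains error $(1+\delta)E$ at cost $O(K^3\delta^{-4}B^2)\cdot T\,(S/T)^{\beta_K}$.*

(Proof in Appendix A.2.) The ratio $V=S/T$ is the speed-up that the adaptive network gains from its exits. Since $\beta_K\le1-\gamma+1/K$, a cascade of about $\log V$ models achieves speed-up $V^{1/(1+\alpha)}$, up to the stated factors. A flatter scaling law thus lets confidence recover more of the benefit of joint training. For $\alpha=0.1$, the recovered speed-up is about $V^{0.91}$.

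### 3.4 Relation to Existing Work

Most analyses of deferral fix the models. This is true of the Bayes-optimal rule in [8], the oracle bounds of Hor et al. [6], and the optimality conditions of Bouchard [2]. Streeter [13] gives a 4-approximation to the cheapest cascade of suitably accurate abstaining models from a given set. Zhang et al. [17] bound the regret of thresholding by the calibration error, assuming that the downstream loss does not vary with confidence. Liu et al. [10] give consistent losses for joint training. To our knowledge, no earlier result gives tight bounds on the extra computation caused by separate training.

The patching idea comes from multicalibration [5]. Błasiok et al. [1] showed that size-penalised loss minimisers are multicalibrated, and Gollakota et al. [4] connected multicalibration to a model's ability to predict its own loss. The guarantee in [1] is additive, of order $\sqrt{\lambda t}$ for tests of size $t$. Our exponents use estimates for confident mistakes and deferral rates that are linear in $\lambda t$.

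## 4 The Limits of Off-the-Shelf Cascades

### 4.1 Can Post-Hoc Deferral Do Better?

Post-hoc rules can beat confidence on particular problems [8]. They cannot improve any of the exponents above.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1]$, $K\ge1$, $E\in(0,1/2]$ and*

$$K/c\le T\le S\le\frac{cT}{KE\log(1/E)}.$$

*There is a binary problem with deterministic labels such that:*

1. *some adaptive network with at most $S$ gates has error $0$ and cost at most $T$;*
2. *condition (2) holds with $B=O(K\log(1/E))$;*
3. *every post-hoc cascade of efficient models, with error at most $2E$ and a router of size at most $cT/K$, has cost at least $cK^{-2}\,T(S/T)^{1-\gamma}$;*
4. *if such a cascade has at most $K$ models in its pool, its cost is at least $cK^{-2}\,T(S/T)^{\beta_K}$.*

(Proof in Appendix A.4.) This matches Theorem 3.3. Taking $\alpha=1$ and the largest permitted $S$ matches Theorem 3.2. The third statement allows arbitrarily many models, and for $K=1$ it allows a router whose size is a constant fraction of $T$.

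To see where the square root comes from, consider two skills. The first takes $T$ gates and corrects errors that occur at rate $E$ among ordinary inputs. The second takes $T/\sqrt E$ gates and solves a recognisable group of mass $\sqrt E$. An adaptive network pays about $T$ on average for each. Up to logarithms, both lower the cross-entropy by $E/T$ per gate, so the frontier may acquire the second skill before the first. Ordinary inputs need the first skill, and must then pay for both.

### 4.2 When Does Confidence Match Joint Training?

For $\alpha\in(0,1)$, let $\mathcal P(\alpha,t_0)$ be the class of binary problems that have an error-free adaptive network with

$$\mathbb P(\tau>t)\le(t_0/t)^\alpha\quad\text{for all }t\ge t_0.$$

No separate scaling law is assumed. Let $\alpha_*=(\sqrt5-1)/2$.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$. Let $t_0$ be sufficiently large and $E$ sufficiently small. The following hold, with constants depending only on $\alpha$.*

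1. *In the worst case over $\mathcal P(\alpha,t_0)$, the least cost of an adaptive network with error at most $E$ is $\Theta(t_0E^{-(1-\alpha)/\alpha})$.*
2. *If $\alpha<\alpha_*$, confidence attains error $E$ at cost $O(t_0E^{-(1-\alpha)/\alpha})$ on every problem in the class.*
3. *If $\alpha>\alpha_*$, confidence attains error $E$ at cost $O(t_0E^{-1/(1+\alpha)})$ on every problem in the class. On some problem in the class, every post-hoc cascade of efficient models with error at most $E$ and a router of size at most $ct_0$ has cost $\Omega\big(t_0(E\log(1/E))^{-1/(1+\alpha)}\big)$.*

(Proof in Appendix A.5.)

**Success mode: a heavy tail.** For $\alpha<\alpha_*$, the hardest inputs account for most of the cost. The computation wasted on easy inputs is of lower order, so joint training improves the worst-case cost by at most a constant factor.

**Failure mode: a light tail.** For $\alpha>\alpha_*$ we have $1/(1+\alpha)>(1-\alpha)/\alpha$. The cost is now dominated by the first model that is reliable enough on easy inputs. This failure needs no label noise, distribution shift or specialist, and post-hoc deferral does not repair it.

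### 4.3 Can a Different Loss Do Better?

One could keep the convenience of separate training and replace cross-entropy. By a *loss* we mean any function $\ell(y,p)\in[0,\infty]$ that is lower semicontinuous in $p$ and finite at the uniform vector. Optimal and efficient models for $\ell$ are defined as before, with $\mathcal L(p)=\mathbb E\,\ell(y,p(x))$.

**Theorem 4.3.**

1. *For every $\Lambda\ge1$ there is $c>0$ such that, for $0<E\le c$ and $T\ge1/c$, some binary problem has the following properties. An adaptive network has error at most $E$ and cost at most $T$. For every loss $\ell$, every post-hoc cascade of $\ell$-efficient models, with error at most $\Lambda E$ and a router of size at most $cT$, has cost at least $cTE^{-1/3}$.*
2. *For the loss $\ell(y,p)=(1-p_y)^{2/3}p_y^{-1/3}$, in the setting of Theorem 3.2, confidence attains error $O(E)$ at cost $O(TE^{-1/3})$. The constants depend only on $L$.*

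(Proof in Appendix A.6.) A single problem defeats all losses, so the lower bound holds even if the loss is tuned with full knowledge of the distribution.

### 4.4 Relation to Existing Work

Our hard instances adapt the multitask parity problem that Michaud et al. [11] use to model scaling laws. We vary the lengths and biases of the tasks, and prove which tasks an efficient network must solve first. The exponent $1/(2-2^{1-K})$, and a similar grid, also occur in batched bandits [12]. The loss in Theorem 4.3 is a variant of the boosting loss $\sqrt{(1-p_y)/p_y}$ [3]. That theorem gives an unconditional separation between training all stages with one objective and cascade-aware training [15].

## 5 Conclusion and Future Work

For compute-optimal cross-entropy models, confidence-based deferral has the best worst-case exponent of any post-hoc rule. The remaining gap to joint training comes from the order in which growing models acquire skills. It is at most about $1/\sqrt E$, it shrinks under flat scaling laws, and it is a constant in the worst case over sufficiently heavy-tailed problems.

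Natural next questions are the sharp dependence on $\delta$, the corresponding laws for generated sequences, and whether gradient training gives the stability under patches that our proofs use.

## References

[1] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

[2] D. Bouchard. Is escalation worth it? On the depth of LLM cascades. arXiv:2605.06350, 2026.

[3] A. Buja, W. Stuetzle, Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Technical report, 2005.

[4] A. Gollakota, P. Gopalan, A. Karan, C. Peale, U. Wieder. When does a predictor know its own loss? arXiv:2502.20375, 2025.

[5] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[6] S. Hor, Y. Qian, M. Pilanci, A. Arbabian. Adaptive inference: theoretical limits and unexplored opportunities. arXiv:2402.04359, 2024.

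[7] G. Huang et al. Multi-scale dense networks for resource efficient image classification. ICLR, 2018.

[8] W. Jitkrittum, N. Gupta, A. K. Menon, H. Narasimhan, A. S. Rawat, S. Kumar. When does confidence-based cascade deferral suffice? NeurIPS, 2023.

[9] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[10] S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.

[11] E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. NeurIPS, 2023.

[12] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.

[13] M. Streeter. Approximation algorithms for cascading prediction models. ICML, 2018.

[14] P. Viola, M. Jones. Rapid object detection using a boosted cascade of simple features. CVPR, 2001.

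[15] C. Wang et al. Cascade-aware training of language models. arXiv:2406.00060, 2024.

[16] X. Wang et al. Wisdom of committees: an overlooked approach to faster and more accurate models. ICLR, 2022.

[17] Y. Zhang, H. Jiang, C. Xu, Y. Liu, W. Zhao. Calibration-aware uncertainty cascades for efficient heterogeneous model collaboration. arXiv:2609.11446, 2026.

# Appendix

## A Proofs

Write $e_j$ for the point mass on label $j$, and $\bar e$ for the uniform vector. For an adaptive network $a$, let $a_t(x)=a(x)$ if $\tau(x)\le t$, and $a_t(x)=0$ otherwise. A network of size $O(t)$ computes $a_t$: run the first $\lfloor t\rfloor$ gates of $a$ and keep the first nonzero exit.

For any loss, (1) gives two facts about a $(\lambda,\Delta)$-optimal model $p$:

$$\mathcal L(p)-\mathcal L(q)\lesssim\Delta\quad\text{if }\lambda\le\Delta/t\text{ and }|q|\le|p|+O(t),\tag{3}$$

$$|p|\le s+\frac{F(s)+\Delta}{\lambda}\quad\text{for all }s\ge L.\tag{4}$$

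Comparison with the uniform model, which has $L$ gates, also shows that $\mathcal L(p)<\infty$.

### A.1 Proof of Theorem 3.1

We start with a lemma about a single model.

**Lemma A.1.** *Let $a$ have error at most $E$. Let $t\ge L$, $b=a_t$ and $g\ge E+\mathbb P(\tau>t)$. Let $p$ be $(\lambda,\Delta)$-optimal for cross-entropy, with $\lambda\le\Delta/t$. For $\theta\in(0,1/6]$ and $\eta\in(0,1/2]$:*

*(a) $\mathbb P(u\le\theta,\ h\ne y,\ h\ne b)\lesssim\theta g+\Delta$.*

*(b) $\mathbb P(u>\theta)\lesssim g+(E+\Delta)/\theta$.*

*(c) If $O(t)$ gates compute the indicator of $R\subseteq\mathcal X$, then*
$$\mathbb P(R,\ h\ne y)\le\mathbb P(R,\ b\ne y)+O(\eta E+\Delta/\eta).$$

*Proof.* Note that $\mathbb P(b\ne y)\le g$ and $\mathbb P(b\notin\{0,y\})\le E$. Suppose that $O(t)$ further gates compute weights $\omega(x)\in[1/2,2]^L$ from $x$ and $p(x)$. Applying (3) to $q_j=\omega_jp_j/\langle\omega,p\rangle$ gives

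$$G:=\mathbb E\big[\log\omega_y-\log\langle\omega,p\rangle\big]\lesssim\Delta.$$

We make three choices of $\omega$, each costing $O(t+L)=O(t)$ gates. Unspecified weights equal $1$.

(a) On $D=\{u\le\theta,\ h\ne b\}$, set $\omega_j=2$ for all $j\ne h$. There $\langle\omega,p\rangle=1+u$. Let $\mu=\mathbb P(D,\ y\ne h)$. On $D$, the equality $y=h$ implies $y\ne b$, so $\mathbb P(D)\le\mu+g$. The claim follows from

$$G\ge\mu\log2-\theta(\mu+g)\ge\mu/2-\theta g.$$

(b) On $D=\{u>\theta,\ b\ne0\}$, set $\omega_b=2$. There $\langle\omega,p\rangle=1+p_b\le2-\theta$. On $D$, the integrand is at least $\theta/2$ when $y=b$, and at least $-\log2$ otherwise. Hence

$$G\ge(\theta/2)\,\mathbb P(u>\theta,\ b=y)-E.$$

Rearrange and add $\mathbb P(b\ne y)\le g$.

(c) On $D=R\cap\{b\notin\{0,h\}\}$, set $\omega_b=1+\eta$ and $\omega_h=1-\eta$. Since $p_b\le p_h$, we have $\langle\omega,p\rangle\le1$. Let $\mu=\mathbb P(D,\ y=b)-\mathbb P(D,\ y=h)$. Then

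$$\mathbb P(R,\ h\ne y)-\mathbb P(R,\ b\ne y)=\mu-\mathbb P(R,\ b=0,\ h=y)\le\mu.$$

We may assume $\mu\ge0$. Since $\mathbb P(D,\ y=h)\le E$,

$$G\ge\mu\log(1+\eta)+\mathbb P(D,\ y=h)\log(1-\eta^2)\ge\mu\eta/2-2\eta^2E.$$

Thus $\mu\lesssim\eta E+\Delta/\eta$. ∎

*Proof of Theorem 3.1.* Let $R_k$ be the event that model $k$ answers. For $k<K$ we have $\epsilon_k\le E\le g_k$, so $\theta_k\le1/6$. A mistake with $h^{(k)}=a_{t_k}$ is also a mistake of $a$. Lemma A.1(a) therefore gives

$$\mathbb P(R_k,\ h^{(k)}\ne y)\le\mathbb P(R_k,\ a\ne y)+O(\epsilon_k).$$

Every model has at least $L$ gates, so $O(\bar t)$ gates compute the indicator of $R_K$. Lemma A.1(c), with $t=\bar t$ and $\eta=\epsilon_K/(2E)$, gives

$$\mathbb P(R_K,\ h^{(K)}\ne y)\le\mathbb P(R_K,\ a\ne y)+\mathbb P(\tau>t_K)+O(\epsilon_K).$$

The events $R_k$ partition $\mathcal X$, so summing proves the error bound. Model $k+1$ runs only if $u^{(k)}>\theta_k$. By Lemma A.1(b), this has probability $O(g_k+E/\theta_k)=O(g_kE/\epsilon_k)$. ∎

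### A.2 Proofs of Theorems 3.2 and 3.3

**Model sizes.** Assume (2). For $r\in[T,S]$, put $s=r^\gamma S^{1-\gamma}\in[r,S]$. Since $\alpha\gamma=1-\gamma$, we have $(S/s)^\alpha=s/r$. If $t\ge r$ and $\Delta\le E$, then (4) shows that every $(\Delta/t,\Delta)$-optimal model satisfies

$$|p|\le s+\frac{BE}{\Delta}\frac{st}{r}+t\le\frac{3BE}{\Delta}\cdot\frac{st}{r}.\tag{5}$$

**The grid.** Let $V=S/T$. For $k=0,\dots,K$, define

$$f_k=\beta_K\sum_{i=0}^{K-k-1}\gamma^i,\qquad r_k=SV^{-f_k},\qquad s_k=r_k^\gamma S^{1-\gamma}.$$

We have $f_0=1$, $f_K=0$ and $f_{k-1}-\gamma f_k=\beta_K$. Consequently,

$$T=r_0\le\dots\le r_K=s_K=S,\qquad s_k/r_{k-1}=V^{\beta_K}.\tag{6}$$

*Proof of Theorem 3.3.* We use the assumption $|a|\le S$ only through the weaker condition

$$\mathbb P(\tau>2S/\delta)\le\delta E/2.\tag{7}$$

Apply Theorem 3.1 with the largest permitted prices. For $k<K$, take $t_k=r_k$, $g_k=2T/r_k$ and $\epsilon_k=c\delta E/K$. The choice of $g_k$ is valid by Markov's inequality and $E\le T/S$. For the last stage, take $t_K=2S/\delta$ and $\epsilon_K=c\delta E$. For a small absolute constant $c$, the error is at most $(1+\delta)E$.

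By (5) with $t=r=r_k$, we have $|p^{(k)}|\lesssim BKs_k/\delta$ for $k<K$. We may therefore fix $\bar t=CBK^2S/\delta$ for an absolute constant $C$. By (5) with $r=S$ and $t=\bar t$, we have $|p^{(K)}|\lesssim B^2K^2s_K/\delta^3$.

Model $k$ runs with probability $O(KT/(\delta r_{k-1}))$. For $k=1$ this is trivial, because $r_0=T$. By (6), the cost is at most a constant times

$$\frac K\delta\,TV^{\beta_K}\left(\frac{BK^2}{\delta}+\frac{B^2K^2}{\delta^3}\right)\lesssim K^3\delta^{-4}B^2\,TV^{\beta_K}.\qquad∎$$

*Proof of Theorem 3.2.* Put $S=T/E$, so that (7) follows from Markov's inequality. For $t\ge L$, define the model

$$q_t=\begin{cases}(1-E)\,e_{a_t}+E\bar e&\text{if }a_t\ne0,\\ \bar e&\text{otherwise.}\end{cases}\tag{8}$$

It has at most $C_0t$ gates for an absolute constant $C_0$. Its loss is at most $(T/t)\log L+E\log(L/E)+2E$.

Let $s\in[T,S]$, so that $E\le T/s$. If $s\ge C_0L$, use $q_{s/C_0}$. Otherwise use the uniform model, and note that $T/s\ge1/C_0$. In both cases,

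$$F(s)\lesssim(T/s)\log(L/E)=E\,(S/s)\log(L/E).$$

Thus (2) holds with $\alpha=1$ and $B=O(\log(L/E))$. The preceding proof applies with $\beta_K=1/(2-2^{1-K})$. The final claim follows from $\beta_K\le1/2+2^{-K}$. ∎

### A.3 A Family of Hard Problems

Write the two labels as $\pm1$. An input consists of a task index $i\in\{0,\dots,I\}$ and a vector of signs. All such pairs belong to $\mathcal X$. Each task $i\ge1$ has a *mass* $m_i$, a *bias* $\pi_i\in(0,1/2]$, and its own block of $n_i$ coordinates. The blocks are disjoint. We call $n_i$ the *length*, and call tasks of length one *unit tasks*.

To draw an example, choose task $i$ with probability $m_i$, and let $y=-1$ with probability $\pi_i$. Draw block $i$ uniformly subject to its product being $y$. Draw all other signs uniformly and independently. Task $0$ has the remaining mass, the label $+1$ and uniform signs. The label is thus a function of the input.

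We use two independence properties.

- A proper subset of block $i$ is independent of the task index, the label and the other blocks, taken jointly.
- Given task $i$, the label is independent of any set of signs that omits a coordinate of block $i$.

Fix a loss $\ell$. Subtracting $\min_p\ell(y,p)$ does not affect efficiency, so assume that this minimum is $0$ for both labels. Define

$$H(\pi)=\min_p\{\pi\,\ell(-1,p)+(1-\pi)\,\ell(+1,p)\}.$$

The *stake* of task $i$ is $v_i=m_iH(\pi_i)$. If a model omits a coordinate of block $i$, then task $i$ contributes at least $v_i$ to its loss.

Let $c_1\ge1$ be an absolute constant such that $c_1$ extra gates can overwrite a model's output on one task in either of two ways. The first is by a constant vector. The second, for a unit task, is by a zero-loss prediction computed from its coordinate.

**Lemma A.2.** *Let $p$ be efficient.*

*(a) For each block, $p$ loads all of its coordinates or none.*

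*(b) Suppose $n_i>2c_1$, and that there are $N\ge n_i$ unit tasks, each with stake at least $4c_1v_i/n_i$. If $p$ loads block $i$, then $|p|\ge N/2$.*

*Proof.* (a) Suppose that $p$ loads a nonempty proper subset of a block. These signs are independent of the label and the other loaded coordinates, taken jointly. By averaging, we can replace them by fixed signs without increasing the loss. This removes their load gates, which cannot be output gates because they take the value $-1$. The result is a smaller model, contradicting efficiency.

(b) Suppose that $p$ loads block $i$ and $|p|<N/2$. Outside task $i$, block $i$ is independent noise. By averaging, we can replace it by fixed signs without increasing the total contribution of the other tasks. Then overwrite the output on task $i$ by the best constant. These steps remove at least $n_i$ gates, add at most $c_1$, and increase the loss by at most $v_i$.

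Let $k=\lfloor n_i/(2c_1)\rfloor$, so that $n_i/(4c_1)\le k\le N/2$. More than $N/2$ of the unit tasks have coordinates that are not loaded. Overwrite the output on $k$ of them by zero-loss predictions. This lowers the loss by at least $k\cdot4c_1v_i/n_i\ge v_i$.

The final model has loss at most $\mathcal L(p)$ and size at most $|p|-n_i+c_1(k+1)<|p|$. This contradicts efficiency. ∎

**Lemma A.3.** *Consider a post-hoc cascade of efficient models with error at most $m_i\pi_i/2$, whose router has fewer than $n_i$ gates. Given task $i$, it runs a model that loads block $i$ with probability at least $1/2$.*

*Proof.* Fix a coordinate of block $i$ that the router omits. By Lemma A.2(a), the cascade does not see this coordinate until it runs a model that loads the whole block. Let $Q$ be the event that it never runs such a model. Both $Q$ and the prediction on $Q$ are determined by the other input coordinates and the cascade's own randomness. Given task $i$, they are therefore independent of $y$. The error is at least $m_i\pi_i\,\mathbb P(Q\mid i)$, so $\mathbb P(Q\mid i)\le1/2$. ∎

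Finally, call a single task, or a family of consecutively numbered unit tasks, a *group*. Membership in a group can be tested with $O(1)$ gates. A group with $n$ coordinates in total can be solved by $O(n)$ gates, which return the label on that group and $0$ elsewhere.

### A.4 Proof of Theorem 4.1

**Construction.** Let $M=K+1$ and $\nu=\log(1/E)$, and use the grid (6). Fix a large absolute constant $A$, and then take $c$ sufficiently small. For $j=0,\dots,K$, put

$$n_j=\lfloor r_j/(AM)\rfloor,\qquad N_j=\lfloor s_j/(AM)\rfloor.$$

For each $j$, create two groups:

- a *long task* of length $n_j$, mass $m_j=T/(2Mr_j)$ and bias $\pi_j=4E/m_j$;
- a family of $N_j$ unit tasks, each with bias $1/2$ and mass $24c_1E\nu/n_j$.

Since $T\ge K/c$, we have $N_j\ge n_j\ge r_j/(2AM)$ and $n_j>\max\{2c_1,\,cT/K\}$. Family $j$ has total mass

$$\mu_j\le48c_1E\nu\,s_j/r_j.$$

The bound on $S$ gives $ME\nu S/T\le2c$. Hence $\pi_j\le1/2$ and $\sum_j\mu_j\le1/2$. Also $\sum_jm_j\le1/2$, so the distribution is well defined.

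For cross-entropy, $H(\pi)\le\pi\log(e/\pi)$. Since $\pi_j\ge4E$, each long task has stake at most $4E\nu$. Each unit task of family $j$ has stake $24c_1E\nu\log2/n_j\ge16c_1E\nu/n_j$. Thus Lemma A.2(b) applies to long task $j$ with $N=N_j$.

**Statement 1.** First answer the constant-label task. Then solve the $2M$ groups in increasing order of their number of coordinates, with an exit after each. A group with $n$ coordinates is answered within $O(Mn)$ gates. For large $A$, long task $j$ takes at most $r_j$ gates, family $j$ takes at most $s_j$, and the whole network has at most $S$.

Since $\gamma\ge1/2$, we have $s_j^2/r_j=S(r_j/S)^{2\gamma-1}\le S$. The cost is therefore at most

$$O(1)+\sum_jm_jr_j+\sum_j\mu_js_j\le O(1)+T/2+48c_1ME\nu S\le T.$$

**Statement 2.** Given $s\in[T,S]$, solve the constant-label task and all families with $s_j\le s$. Predict the best constant on each long task, and $\bar e$ elsewhere. This takes $O(M+s/A)\le s$ gates. Since $s_j/r_j=(S/s_j)^\alpha$, the loss is at most

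$$4ME\nu+\sum_{j:\,s_j>s}\mu_j\lesssim ME\nu\,(S/s)^\alpha.$$

**Statements 3 and 4.** By Lemma A.3, the pool contains a model that loads the block of long task $j$. Let $\sigma_j$ be the least size of such a model. For every $j$, Lemmas A.2(b) and A.3 give

$$\sigma_j\ge N_j/2\gtrsim s_j/M,\qquad\text{cost}\ge m_j\sigma_j/2.$$

Taking $j=0$ gives cost $\gtrsim M^{-2}s_0=M^{-2}T(S/T)^{1-\gamma}$.

If the pool has at most $K$ models, then $\sigma_i=\sigma_j$ for some $i<j$. The masses $m_j$ are nonincreasing in $j$, so by (6),

$$\text{cost}\ge m_{j-1}\sigma_j/2\gtrsim M^{-2}\,Ts_j/r_{j-1}=M^{-2}\,T(S/T)^{\beta_K}.\qquad∎$$

### A.5 Proof of Theorem 4.2

Constants in this proof may depend on $\alpha$. Let $S=t_0E^{-1/\alpha}$ and $\nu=\log(1/E)$, and let $A$ be a large constant.

**Adaptive networks.** Stop the error-free network after $\lfloor S\rfloor$ gates and guess. The error is at most $E$. The cost is at most

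$$1+\mathbb E\min\{\tau,S\}\lesssim t_0^\alpha S^{1-\alpha}=t_0E^{-(1-\alpha)/\alpha}.$$

For the lower bound, use one task of mass $4E$, bias $1/2$ and length $n=\lfloor t_0(4E)^{-1/\alpha}/A\rfloor$. Answering task $0$ first shows that this problem lies in $\mathcal P(\alpha,t_0)$. The first $n-1$ gates of any adaptive network omit a coordinate of the block. By the argument of Lemma A.3, error at most $E$ forces $\tau\ge n$ on at least half of this task. The cost is thus at least $2En\gtrsim t_0E^{-(1-\alpha)/\alpha}$.

**Upper bounds for confidence.** The model that outputs $e_{a_t}$ when $a_t\ne0$, and $\bar e$ otherwise, has size $O(t)$ and loss at most $\mathbb P(\tau>t)$. Together with the uniform model, this gives

$$F(s)\lesssim(t_0/s)^\alpha=E(S/s)^\alpha\quad\text{for }s\ge t_0.$$

The derivation of (5) used only (2). Hence (5) holds for all $r\in[t_0,S]$, with $B=O(1)$.

Let $\kappa=\gamma-\alpha$, which is positive for $\alpha<\alpha_*$ and negative for $\alpha>\alpha_*$. Put $t_*=S$ in the first case and $t_*=t_0$ in the second. Take $K=\lceil\log_2(S/t_0)\rceil$ and

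$$t_k=\min\{2^kt_0,S\},\qquad g_k=2(t_0/t_k)^\alpha,\qquad w_k=(t_k/t_*)^{\kappa/4}.$$

Then $w_k\le1$ and $\sum_kw_k\lesssim1$. Apply Theorem 3.1 with the largest permitted prices, with $\epsilon_k=w_kE$ for $k<K$, and with $\epsilon_K=E$. The error is $O(E)$.

By (5), $|p^{(k)}|\lesssim t_k^\gamma S^{1-\gamma}/w_k$ for $k<K$. These bounds grow geometrically, because $\gamma-\kappa/4>0$. We may thus take $\bar t=O(S/w_K)$, and (5) gives the same size bound for $k=K$.

Model $k$ runs with probability $O((t_0/t_k)^\alpha/w_k)$. The cost is therefore at most a constant times

$$t_0^\alpha S^{1-\gamma}\sum_k\frac{t_k^\kappa}{w_k^2}=t_0^\alpha S^{1-\gamma}t_*^\kappa\sum_kw_k^2\lesssim t_0^\alpha S^{1-\gamma}t_*^\kappa.$$

This equals $t_0E^{-(1-\alpha)/\alpha}$ when $t_*=S$, and $t_0E^{-\gamma}$ when $t_*=t_0$. Replacing $E$ by a small constant multiple of $E$ makes the error at most $E$.

**Lower bound for post-hoc cascades.** Let $s=t_0(48c_1E\nu)^{-\gamma}$. Use one task of length $n=\lfloor t_0/A\rfloor$, mass $1/2$ and bias $8E$. Add $N=\lfloor s/A\rfloor$ unit tasks, each with bias $1/2$ and mass $24c_1E\nu/n$. Their total mass is at most

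$$48c_1E\nu\,s/t_0=(t_0/s)^\alpha,$$

which is below $1/2$ for small $E$.

An adaptive network answers the unit tasks within $s$ gates, and everything else within $t_0$ gates. The problem therefore lies in $\mathcal P(\alpha,t_0)$. The stakes satisfy the condition of Lemma A.2(b), exactly as in Appendix A.4. Together with Lemma A.3, this gives cost at least $N/8\gtrsim t_0(E\nu)^{-\gamma}$. ∎

### A.6 Proof of Theorem 4.3

**Lower bound.** Let $A$ be a large absolute constant, and put

$$\varepsilon=\Lambda E,\qquad W=\lfloor(128c_1^2\Lambda\varepsilon)^{-1/3}\rfloor,\qquad n_1=\lfloor T/A\rfloor,\qquad n_2=\lceil n_1/\varepsilon\rceil.$$

Use the following four groups, with equal masses within each family. For small $E$, the biases are at most $1/2$ and the masses sum to less than one.

| Group | Coordinates | Total mass | Bias |
|---|---|---|---|
| Task 1 | $n_1$ | $1/4$ | $8\varepsilon$ |
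| Task 2 | $n_2$ | $4\varepsilon$ | $1/2$ |
| Family 1 (unit tasks) | $Wn_1$ | $1/W$ | $1/2$ |
| Family 2 (unit tasks) | $Wn_2$ | $1/(8\Lambda)$ | $8\varepsilon$ |

An adaptive network first answers $+1$ on task 0 and family 2, incurring error $E$. It then solves task 1, family 1 and task 2, in that order. Its cost is

$$O\big(n_1+W^{-1}\cdot Wn_1+\varepsilon(Wn_1+n_2)\big)=O(n_1),$$

which is at most $T$ for large $A$.

Now fix any loss, and write $H_1=H(8\varepsilon)$ and $H_2=H(1/2)$. The stake condition of Lemma A.2(b) holds

- for task 1 and family 1, if $H_1\le H_2/(c_1W^2)$;
- for task 2 and family 2, if $H_1\ge128c_1\Lambda\varepsilon WH_2$.

By the choice of $W$, at least one of these inequalities holds. Both tasks satisfy $m_i\pi_i=2\varepsilon$. Lemmas A.2(b) and A.3 give cost at least $Wn_1/16$ in the first case, and at least $\varepsilon Wn_2\ge Wn_1$ in the second. Both are at least $cTE^{-1/3}$ for a suitable $c=c(\Lambda)$.

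**Upper bound.** Constants now depend on $L$. The function $\phi(z)=(1-z)^{2/3}z^{-1/3}$ is decreasing. Let $p$ be $(\Delta/t,\Delta)$-optimal for the loss $\phi(p_y)$, with $t$, $b$ and $g$ as in Lemma A.1. We claim that

$$\mathbb P(u\le\theta,\ h\ne y,\ h\ne b)\lesssim\theta g+\theta^{1/3}\Delta\qquad\text{for }0<\theta\le1/(16L),\tag{9}$$

$$\mathbb P(p_y\le1-\theta)\lesssim g+(E+\theta^{1/3}\Delta)/\theta\qquad\text{for }0<\theta\le1/2.\tag{10}$$

For (9), replace $p$ on $\{u\le\theta,\ h\ne b\}$ by $(1-8L\theta)e_h+8L\theta\bar e$. Where $y\ne h$, the loss falls by at least $\phi(\theta)-\phi(8\theta)\ge\theta^{-1/3}/4$. The rest of this event has probability at most $g$, and the new loss there is $O(\theta^{2/3})$. Now apply (3).

For (10), replace $p$ on $\{b\ne0,\ p_b\le1-\theta\}$ by $(1-\theta/8)e_b+(\theta/8)\bar e$. Where $y=b$, the loss falls by at least $\phi(1-\theta)-\phi(1-\theta/8)\ge\theta^{2/3}/2$. The rest of this event has probability at most $E$, and the new loss there is $O(\theta^{-1/3})$. Apply (3) and add $\mathbb P(b\ne y)\le g$.

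For $s\ge T$, the model $q_s$ in (8) has size $O(s)$ and loss $O(T/s+E^{2/3})$. Take $s=\sqrt{T/\lambda}$. By (4), if $\lambda\le1/T$ and $\Delta\le E^{2/3}$, every $(\lambda,\Delta)$-optimal model satisfies

$$|p|\lesssim\sqrt{T/\lambda}+E^{2/3}/\lambda.\tag{11}$$

Now let $K=\lfloor\log_2(1/E)\rfloor$ and $w_k=2^{-\min\{k,K-k\}/12}$. Set

$$t_k=2^kT,\qquad g_k=2^{1-k},\qquad\theta_k=\frac{w_k2^kE}{16L},\qquad\Delta_k=w_kE^{2/3}2^{-k/3}.$$

Let $p^{(k)}$ be $(\Delta_k/t_k,\Delta_k)$-optimal. Both $\theta_kg_k$ and $\theta_k^{1/3}\Delta_k$ are at most $w_kE$.

By (9), the mistakes of the first $K-1$ stages that are not mistakes of $a$ have probability $O(E\sum_kw_k)=O(E)$. A mistake of the last model implies $p^{(K)}_y\le1/2$. By (10), this has probability $O(g_K+E+\Delta_K)=O(E)$. The total error is thus $O(E)$.

If model $k$ defers, then $p^{(k)}_y\le1-\theta_k$. Hence, by (10), model $k$ runs with probability $O(2^{-k}/w_k)$. By (11),

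$$|p^{(k)}|\lesssim T\big(E^{-1/3}2^{2k/3}+2^{4k/3}\big)/w_k.$$

The cost is therefore at most a constant times

$$T\sum_kw_k^{-2}\big(2^{(K-k)/3}+2^{k/3}\big)\le2T\,2^{K/3}\sum_kw_k^2\lesssim TE^{-1/3}.\qquad∎$$

## B Limitations

Our results concern models on or near the population frontier of loss against size. They do not show that a particular training algorithm finds such models, and they assume that the training and test distributions agree. The benchmark pays for every gate before its exit, so architectures that skip among many branches are not covered.

The lower bounds are worst-case statements about efficient models. They do not apply to the Bayes-optimal rule of [8], which may use the whole input at no cost. The constants, logarithms and powers of $K$ and $\delta$ are not optimised, so the bounds are most informative for small errors. We report no experiments.
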